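# The Exact Price of Unknown Noise in Risk-Sensitive Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of kernel bandits under Cumulative Prospect Theory (CPT) when the noise distribution is unknown. Each reward is the value at the chosen arm of a fresh random function from an RKHS ball on $[0,1]^d$, and the law of this function is arbitrary. For the Matérn-$\nu$ kernel and Tversky–Kahneman weights with exponent $\gamma$, the minimax regret is

$$\widetilde\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}+T^{\frac d{d+2}}+T^{1-\gamma}\Big).$$

The squared exponential kernel corresponds to $\nu=\infty$. The first term is the risk-neutral rate, so the formula says exactly when risk sensitivity is free. The second term is a barrier that no amount of smoothness removes, and it is present for every nontrivial probability distortion. We give one matching formula for a broad class of weights, including Prelec weights, CVaR and all spectral risk measures.

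## 1 Introduction

Many sequential decisions are judged by more than their average outcome. CPT [2] describes how people judge them: tail probabilities pass through a nonlinear weight, which typically exaggerates rare gains and losses. A learner with such preferences must learn the shape of the reward distribution as well as its mean.

Consider tuning a drug combination. Each patient has a smooth response surface, we observe one point of it, and the distribution of surfaces in the population is unknown. The average response is as smooth as the individual surfaces. The CPT value need not be, because the surfaces cross and the patients who fare worst change with the dose.

Gopalan et al. [3] and Kolla et al. [4] introduced CPT bandits with finitely many arms and with linear rewards $\langle a,\theta+N_t\rangle$. Their linear algorithm must know the law of $N_t$. Dey, Bhore and Ghosh [1] treat general function classes. When every arm's noise CDF is known, they attain the risk-neutral kernel rate $\widetilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the information gain (see [5, 6, 7]).

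For unknown noise, the guarantee in [1] needs a known class of densities, bounded above and below on a common support, with small distributional Eluder dimension. As its authors note, it does not recover the Matérn exponent even for a parametric noise family, and they prove no matching lower bound. This leaves the following question.

> *What does risk sensitivity cost in kernel bandits when the noise distribution has to be learned?*

### 1.1 Summary of contributions

**Minimax rate.** We answer the question for rewards generated by random RKHS functions, the kernel analogue of the linear model of [3, 4]. We assume no density or parametric form. Atoms and arbitrarily rare events are allowed.

**When risk sensitivity is free.** For power-like weights, the known-CDF Matérn rate survives if and only if $\nu(d-2)\le 2d$ and $\gamma\ge\nu/(2\nu+d)$. With the exponents $0.61$ and $0.69$ fitted in [2], this holds in every dimension for $\nu=3/2$, and exactly for $d\le10$ when $\nu=5/2$.

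**A barrier for smooth kernels.** Every distortion forces regret $\widetilde\Omega(T^{d/(d+2)})$, even for the squared exponential kernel. Its information gain, Eluder dimension and metric entropy are all polylogarithmic. Hence, for $d\ge3$, no bound of the form $\sqrt T$ times a polynomial in these quantities is possible.

**An optimal algorithm.** We combine a multiscale estimator that shares samples between arms with a procedure that learns a convex function on an arbitrary finite set, using queries only inside that set.

## 2 Problem Formulation

Let $\mathcal A=[0,1]^d$ with $d$ fixed. The kernel $\mathcal K$ is either Matérn with smoothness $\nu\in(0,\infty)$, or squared exponential (SE), for which we set $\nu=\infty$. We normalize $\mathcal K(a,a)=1$ and let $\mathcal F$ be the unit ball of the RKHS. Other radii only rescale the regret.

An *instance* is a Borel probability measure $P$ on $\mathcal F$. Nature draws $G_1,G_2,\ldots$ independently from $P$. In round $t$ the learner chooses $a_t$ and sees only

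$$r_t=G_t(a_t)\in[-1,1].$$

Thus $r_t=f^*(a_t)+\epsilon_t$, where $f^*=\mathbb EG\in\mathcal F$ and the noise is centered with an unknown arm-dependent law.

**Remark 1 (Scope).** The model contains every family of reward laws whose quantile curves $a\mapsto F_a^{-1}(u)$ lie in $\mathcal F$, and all mixtures of such families. For Matérn kernels, up to scaling, this includes location-scale noise of unknown bounded shape with scale in the RKHS. It also includes the explicit noise family of [1] when its features are smooth. Unlike [1], we do not allow the noise law to jump between nearby arms.

A *weight* is a nondecreasing map $v:[0,1]\to[0,1]$ with $v(0)=0$ and $v(1)=1$. Its dual is $v^*(p)=1-v(1-p)$. Given known weights $w^+,w^-$, define

$$J_v(Y)=\int_0^\infty v(\Pr(Y>z))\,dz,\qquad \mathcal V(Y)=J_{w^+}(Y)-J_{w^-}(-Y).$$

The choice $w^+=w^-$ is the objective of [1]. The choice $w^-=(w^+)^*$ gives all distortion risk measures, including CVaR.

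**CPT regret.** Write $\mathcal V_a=\mathcal V(G(a))$ and

$$R(T)=\sum_{t=1}^T\Big(\max_{a}\mathcal V_a-\mathcal V_{a_t}\Big),\qquad R^*(T)=\inf_{\text{policies}}\ \sup_P\ \mathbb E R(T).$$

**Complexity measure.** Let $\mathcal W=\{w^+,w^-,(w^+)^*,(w^-)^*\}$ and $\bar w(p)=\max_{v\in\mathcal W}v(p)$. Let $\mathcal D_n$ be the set of powers of two in $[1/n,1/2]$. Define

$$m=\max\Big\{2+\frac d\nu,\ 1+\frac d2\Big\},\qquad \varepsilon(n)=\max_{p\in\mathcal D_n}\ \bar w(p)\,(np)^{-1/m}.$$

An event of probability $p$ is seen about $np$ times in $n$ rounds and can carry weight $\bar w(p)$.

**Definition (Regular weights).** The weights are *regular* if each $v\in\mathcal W$ has a distributional second derivative that is a signed Radon measure on $(0,1)$, with

$$|v''|([p/2,p])\le C\,\bar w(p)/p\qquad(0<p\le1/2).$$

Interior kinks and endpoint jumps are allowed. Appendix E checks the standard examples.

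Constants $c,C$ depend only on $d$, the kernel and the weights. The notation $\widetilde O$ also hides powers of $\log T$, whose exponents may depend on $d$.

## 3 Multiscale CPT Elimination (`MCE`)

For $\alpha\in(0,1]$ put

$$M_\alpha(Y)=\int_0^\infty\min\{\Pr(Y>z),\alpha\}\,dz=\min_{z\ge0}\big\{\alpha z+\mathbb E(Y-z)_+\big\}.\tag{1}$$

The equality follows from $\mathbb E(Y-z)_+=\int_z^\infty\Pr(Y>y)\,dy$. The minimum is attained at the smallest $z\ge0$ with $\Pr(Y>z)\le\alpha$. A *tail functional of level $p$* is a function

$$U(a)=\frac1p\int M_\alpha(W(a))\,\mu(d\alpha),\qquad W\in\{G,\,-G,\,1+G,\,1-G\},$$

where $\mu$ is a known probability measure on $(0,p]$.

**Design philosophy.** The CPT value is close to a signed sum of $O(\log T)$ tail functionals. Suppose $\nu>2$ and we want one of them to accuracy $\eta$. It becomes convex after adding a quadratic, so about $\eta^{-d/2}$ well-chosen values determine it. We show that these values can always be taken at surviving arms, where sampling is cheap.

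Estimating one value directly takes $1/(p\eta^2)$ pulls, which is too many. We therefore split the hinge $(y-z)_+$ in (1) into smooth pieces and a remainder of height about $\sqrt\eta$. The smooth pieces are estimated once for all arms. Only the remainder needs fresh samples, and about $1/(p\eta)$ of them suffice. For $\nu\le2$, direct estimation is enough.

**Algorithm 1 (`MCE`).** Stop as soon as $T$ pulls have been made.

1. Let $\mathcal X$ be a grid in $\mathcal A$ of mesh $T^{-C}$.
2. For $n=4,8,\ldots,2^{\lfloor\log_2T\rfloor}$:
   - Decompose the CPT value into tail functionals by Lemma 2.
   - For each functional, of level $p$, set $\eta=(np)^{-1/m}$. Estimate it on $\mathcal X$ with the learner of Lemma 4, answering queries by Lemma 5.
   - Combine the estimates into $\widehat{\mathcal V}$, with error bound $\Delta_n=\widetilde O(\varepsilon(n))$ from Appendix C.
   - Keep the arms with $\widehat{\mathcal V}_a\ge\max_{b\in\mathcal X}\widehat{\mathcal V}_b-2\Delta_n$.
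3. Play any surviving arm in the remaining rounds.

## 4 Main Results

**Theorem 1 (Regret of `MCE`).** *For regular weights, uniformly over all instances,*
$$\mathbb ER(T)\le\widetilde O\big(T\varepsilon(T)\big).$$

**Theorem 2 (Lower bound).** *Let $w^+,w^-$ be any weights, not both the identity. For all large $T$,*
$$R^*(T)\ge\begin{cases}c\,T\varepsilon(T)&\text{for Matérn kernels},\\ c\,(\log T)^{-d/4}\,T\varepsilon(T)&\text{for the SE kernel}.\end{cases}$$

Together they give $R^*(T)=\widetilde\Theta(T\varepsilon(T))$ for every regular objective other than the mean.

*Proof strategy.* Theorem 1 follows the plan of Section 3 (Appendices B and C). The main construction for Theorem 2 (Appendix D) mixes random plane waves with noise concentrated at scale $h$. We perturb the phases of the waves so that the perturbations add up only within distance about $h$ of a hidden arm. The CPT value there rises by order $h^2$, but the concentrated noise limits each pull to $O(h^2)$ units of information. There are $h^{-d}$ possible locations, so the search takes $h^{-d-2}$ rounds.

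## 5 Special Cases: Standard Weights

Evaluating $\varepsilon(T)$ with the estimates of Appendix E gives the following.

**Corollary 1.**

1. *For Tversky–Kahneman [2] or Gonzalez–Wu [13] weights with exponents in $(0,1)$, the smaller being $\gamma$,*
$$R^*(T)=\widetilde\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}+T^{\frac d{d+2}}+T^{1-\gamma}\Big).$$
2. *For CVaR at a fixed level in $(0,1)$, the same formula holds without its last term.*
3. *For Prelec weights [12] with parameter $\alpha\in(0,1)$, $R^*(T)=\widetilde\Theta\big(Te^{-(\log T)^\alpha}\big)$.*
4. *If a weight jumps at $0$ or $1$, then $R^*(T)=\widetilde\Theta(T)$.*

| Kernel | Known CDFs: upper bound of [1] | Unknown noise: minimax rate |
|---|---|---|
| Matérn, $\nu(d-2)\le2d$ | $T^{(\nu+d)/(2\nu+d)}$ | $T^{(\nu+d)/(2\nu+d)}$ |
| Matérn, $\nu(d-2)>2d$ | $T^{(\nu+d)/(2\nu+d)}$ | $T^{d/(d+2)}$ |
| SE, $d\le2$ | $\sqrt T$ | $\sqrt T$ |
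| SE, $d\ge3$ | $\sqrt T$ | $T^{d/(d+2)}$ |

*Table 1: Regret up to logarithms, for CVaR or for the weights of Corollary 1(1) with $\gamma\ge1/2$.*

**Remark 2.** With known CDFs, the bounds of [1] do not depend on the weights. With unknown noise, the Tversky–Kahneman and Prelec families, which are fitted to similar behavior, lead to very different rates.

## 6 Conclusion

The regret of kernel CPT bandits with unknown noise has three sources: learning a smooth function, locating effects created by crossing reward surfaces, and waiting for rare events. We determined how they combine. Open questions include the dependence on growing $d$, nonlinear utilities, and matching upper bounds for weights that are rough inside $(0,1)$.

## A Other Related Works

Takemori [8] obtains nearly optimal Matérn bounds for CVaR in a different model, which places the smoothness assumption on kernel mean embeddings of the reward laws. Torossian et al. [9] use the same feedback as we do and assume Hölder regularity of the risk near its maximizer. For Lipschitz objectives their worst-case simple regret is $\widetilde O(T^{-1/(d+2)})$. Cakmak et al. [10] let the learner choose the environmental variable, and Cardoso and Xu [11] assume convex losses. Adaptive sup-norm learning of univariate convex functions is studied in [19].

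Several of our tools are borrowed.

- Formula (1) is a version of that in [14], and mixtures of tail averages go back to [15].
- Lemma 3 bounds a real-valued analogue of the star number [18], using Dudley's separation argument [16]. Lemma 4 uses Clarkson's sampling idea [17].
- Lemma 5 uses barycentric spanners [20], the cutoff construction of [21, §1.3], and a sample allocation in the spirit of multilevel Monte Carlo [22].
- The elimination scheme follows [1, 6].
- The perturbation in Appendix D is a ridge function with vanishing moments, as in [23].

## B Technical Details for Section 4

Let $L=\lceil C_0\log T\rceil$. We take $C_0$ large enough to pay for all union bounds, each of which is over polynomially many events. "With high probability" means with failure probability $O(T^{-3})$. Throughout, $\mathcal X$ is a subset of the initial grid.

### B.1 Smoothness and decomposition

**Lemma 1.** *Let $g\in\mathcal F$ and $\eta\in[1/T,1]$.*

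*(a) If $\nu>2$, the gradient and Hessian of $g$ are bounded by $C$. On any cube of side at most $\eta^{1/\nu}$, $g$ is within $C\eta$ of a polynomial of degree at most $CL$.*

*(b) If $\nu\le2$, then $g$ is within $C\eta$ of a function $g_\eta$ whose gradient and Hessian are bounded by $CL\eta^{1-2/\nu}$. The map $g\mapsto g_\eta$ is linear and continuous.*

*Proof.* Extend $g$ to $\mathbb R^d$ with minimal RKHS norm. By the Fourier description of these spaces [24, Ch. 10], the squared norm is equivalent to $\int|\hat g|^2(1+|\xi|^2)^{\nu+d/2}d\xi$ for Matérn. It is proportional to $\int|\hat g|^2e^{\ell^2|\xi|^2/2}d\xi$ for SE with lengthscale $\ell$.

For Matérn, let $g_\eta$ keep the frequencies $|\xi|\le\Omega=\eta^{-1/\nu}$. Cauchy–Schwarz gives $\|g-g_\eta\|_\infty\le C\eta$. It bounds the $k$th derivatives of $g_\eta$ by $C$, $C\sqrt L$ or $C\Omega^{k-\nu}$, according as $k<\nu$, $k=\nu$ or $k>\nu$. For $k<\nu$ the bound also holds for $g$. This proves (b). Taylor's theorem for $g_\eta$, with remainder of order $\lfloor\nu\rfloor+1$, proves (a).

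For SE, Cauchy–Schwarz bounds $k$th directional derivatives by $C^{k+1}\sqrt{k!}$. The Taylor remainder of order $k$ on $\mathcal A$ is then at most $C^{k+1}/\sqrt{k!}$, which is below $1/T$ for some $k\le CL$. ∎

**Lemma 2 (Decomposition).** *Let the weights be regular and let $n\ge4$ be a power of two. Up to a uniform error $C\varepsilon(n)$, $\mathcal V_a$ equals a known constant plus a known linear combination of $O(\log n)$ tail functionals. Each has a level $p\in\mathcal D_n$ and a coefficient of size at most $C\bar w(p)$.*

*Proof.* For a weight $w$, put $u_1(s)=w(s\wedge\frac12)$ and $u_2(s)=w^*(s\wedge\frac12)$. Then $w(s)=u_1(s)-u_2(1-s)+w^*(\frac12)$. For $|Y|\le1$, substitute $s=\Pr(Y>z)$ and integrate over $z\in[0,1]$ to get

$$J_w(Y)=J_{u_1}(Y)-J_{u_2}(1-Y)+J_{u_2}(-Y)+w^*(\tfrac12).$$

It therefore suffices to treat $J_u(W(a))$, where $u=v(\cdot\wedge\frac12)$ and $v\in\mathcal W$.

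Let $\tilde u$ agree with $u$ on $[1/n,1]$ and be linear on $[0,1/n]$, with $\tilde u(0)=0$. Since $W\le2$, this changes $J_u$ by at most $2\bar w(1/n)\le2\varepsilon(n)$. We have $\tilde u(s)=\int\min\{s,\alpha\}\,\tau(d\alpha)$, where $\tau=-\tilde u''$ is supported on $[1/n,1/2]$. Hence $J_{\tilde u}=\int M_\alpha\,\tau(d\alpha)$.

The average of $v'$ on $(p/2,p)$ is at most $2\bar w(p)/p$, so regularity gives $|v'|\le C\bar w(p)/p$ there. Thus $|\tau|([p/2,p])\le C\bar w(p)/p$ for dyadic $p\in[2/n,1/2]$, including the atoms at $1/n$ and $1/2$. Split $\tau$ into dyadic blocks, and split each block into its positive and negative parts. ∎

### B.2 Learning a convex function inside a given set

Let $\mathcal C$ be the class of convex $1$-Lipschitz functions on $\mathcal A$. Each has, at every point, a supporting affine function whose slope has norm at most one.

Fix $f\in\mathcal C$ and $\delta>0$, and put $\kappa=3d+5$. Call $x$ *undetermined by $Q$* if some $g\in\mathcal C$ satisfies $|g-f|\le\delta$ on $Q$ and $|g(x)-f(x)|>\kappa\delta$.

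**Lemma 3.** *For any finite $Q\subset\mathcal A$, at most $N_\delta=\lceil C(1+\delta^{-d/2})\rceil$ points $x\in Q$ are undetermined by $Q\setminus\{x\}$.*

*Proof.* Choose a witness $g_x$ for each such point. Divide the points into $Q_+$ and $Q_-$ by the sign of $g_x(x)-f(x)$. We construct affine functions $l_x$, with slopes $u_x$ of norm at most one, such that

$$(f-l_x)(y)-(f-l_x)(x)\ge\delta\tag{2}$$

for distinct $x,y$ in the same class.

For $x\in Q_+$, let $l_x$ support $g_x$ at $x$. Then $(f-l_x)(y)\ge-\delta$ and $(f-l_x)(x)<-\kappa\delta$, so (2) holds.

For $x\in Q_-$, let $K_x$ be the set of affine $l$ with slope of norm at most one such that $l\le f+\delta$ on $Q$ and $l(x)\ge f(x)-\delta$. This is a nonempty compact convex set of dimension at most $d+1$. Let $l_x$ be its centroid within its affine hull.

Fix $y\in Q_-\setminus\{x\}$. The map $l\mapsto f(y)+\delta-l(y)$ is affine and nonnegative on $K_x$. A function supporting $g_y$ at $x$ belongs to $K_x$, and there the map exceeds $(\kappa+1)\delta$. By Minkowski's centroid inequality, a nonnegative affine function on a $k$-dimensional convex body is at least $1/(k+1)$ of its maximum at the centroid. Hence

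$$f(y)+\delta-l_x(y)\ge\frac{(\kappa+1)\delta}{d+2}=3\delta,\qquad f(x)+\delta-l_x(x)\le2\delta,$$

which gives (2).

Adding (2) to the same inequality with $x,y$ exchanged yields $\langle u_x-u_y,x-y\rangle\ge2\delta$. Therefore $|(x+u_x)-(y+u_y)|^2\ge8\delta$. The points $x+u_x$ lie in a fixed ball of $\mathbb R^d$, so a volume comparison finishes the proof. ∎

**Lemma 4.** *Suppose queries to $f\in\mathcal C$ are answered within $\delta/2$. Then $4N_\delta L$ queries in $\mathcal X$ suffice to estimate $f$ within $2\kappa\delta$ on all of $\mathcal X$, with high probability.*

*Proof.* Call $g\in\mathcal C$ consistent if it is within $\delta/2$ of every answer so far. Call $x\in\mathcal X$ open if two consistent functions differ there by more than $2\kappa\delta$. In each of at most $L$ stages, query $4N_\delta$ independent uniform draws from the open set.

Since $f$ is consistent, a point that stays open is undetermined by the draws of that stage. Consider one extra draw. By Lemma 3, at most $N_\delta$ of the $4N_\delta+1$ draws are undetermined by the others; a repeated point never is. By exchangeability, the extra draw is undetermined with probability below $1/4$.

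Each stage thus divides the expected number of open points by at least four. With probability at least $1-|\mathcal X|4^{-L}$, none remain. Output any consistent function. ∎

### B.3 Answering queries with shared samples

**Lemma 5.** *Let $U$ be a tail functional of level $p\in[1/T,1/2]$, and let $\eta\in[1/T,1]$. With high probability, polynomially many adaptive queries $a\in\mathcal X$ to $U$ can all be answered within $\widetilde O(\eta)$, at the following cost.*

- *If $\nu\le2$, each query takes $\widetilde O(1/(p\eta^2))$ pulls of $a$.*
- *If $\nu>2$, each takes $\widetilde O(1/(p\eta))$ pulls of $a$, after $\widetilde O(p^{-1}\eta^{-m})$ shared pulls in $\mathcal X$.*

*Proof.* Since $0\le U\le2$, we may assume that $\eta$ is below a small constant. Write

$$S_a(z)=\Pr(W(a)>z),\qquad e_a(z)=\mathbb E(W(a)-z)_+,\qquad \mathcal Z=\eta\mathbb Z\cap[0,3].$$

We use the following consequence of Bernstein's inequality.

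> (B) Let $h\ge\eta$. If a variable lies in $[0,4h]$ and is nonzero with probability at most $4p$, then the average of at least $h^2/(p\eta^2)$ samples is within $CLp\eta$ of its mean, except with probability $2e^{-L}$.

Steps 1–3 concern $\nu>2$.

*Step 1: splitting the hinge.* Let $\chi$ be the CDF of one plus the average of $L+1$ independent uniform variables on $[0,1]$. It vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Differentiating $k$ of its convolution factors shows that $\|\chi^{(k)}\|_\infty\le(2L+2)^k$ for $k\le L$.

Put $\phi(u)=u[\chi(u)-\chi(u/2)]$. This function is supported in $[1,4]$ and takes values in $[0,4]$. It satisfies $\|\phi^{(k)}\|_\infty\le(C_1L)^k$ for $1\le k\le L$, with $C_1$ absolute.

Let $h_j=2^j\sqrt\eta$ and $\phi_j(y)=h_j\phi(y/h_j)$ for the $O(L)$ indices $j\ge0$ with $h_j<2$. Telescoping gives, for $y\le2$,

$$y_+=\varrho(y)+\sum_j\phi_j(y),\qquad \varrho(y)=y_+\big(1-\chi(y/h_0)\big)\in[0,2h_0].\tag{3}$$

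*Step 2: interpolation.* For each $j$, partition $\mathcal A$ into $O(\eta^{-d/\nu}+h_j^{-d})$ cubes of side at most $\min\{\eta^{1/\nu},ch_j\}$. Fix a cube $I$, an arm $a\in I\cap\mathcal X$, a threshold $z$ and a realization of $W$. Let $q$ be the polynomial approximation to $W$ on $I$ from Lemma 1(a). For small $c$ and $\eta$, every $x\in I$ satisfies

$$|W(x)-W(a)|\le h_j,\qquad |q(x)-W(a)|\le h_j/(e^2C_1).$$

Replacing $W(x)$ by $q(x)$ changes $\phi_j(W(x)-z)$ by at most $CL\eta$. Next, replace $\phi_j$ by its Taylor polynomial of degree $L-1$ about $W(a)-z$. This costs at most

$$h_j\frac{(C_1L)^L}{L!\,(e^2C_1)^L}\le2e^{-L}\le2\eta.$$

So on $I$, the function $x\mapsto\phi_j(W(x)-z)$ is within $CL\eta$ of a polynomial of degree at most $CL^2$.

These polynomials, restricted to $I\cap\mathcal X$, form a space of dimension $D=\widetilde O(1)$. Choose nodes $x_1,\ldots,x_D\in I\cap\mathcal X$ maximizing the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, there are coefficients $|\lambda_i(a)|\le1$ such that $g(a)=\sum_i\lambda_i(a)g(x_i)$ for every $g$ in the space. Consequently

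$$\Big|\phi_j(W(a)-z)-\sum_i\lambda_i(a)\phi_j(W(x_i)-z)\Big|\le\widetilde O(\eta)\,\mathbf 1\{W(a)>z\}.\tag{4}$$

The indicator is valid because $W(a)\le z$ implies $W(x)-z\le h_j$ throughout $I$, and then every term vanishes.

*Step 3: shared samples.* Pull each node of scale $j$ exactly $\lceil h_j^2/(p\eta^2)\rceil$ times. Since $\sqrt\eta\le h_j<2$, the total cost is

$$\sum_j\widetilde O\Big((\eta^{-d/\nu}+h_j^{-d})\frac{h_j^2}{p\eta^2}\Big)=\widetilde O\Big(\frac{\eta^{-2-d/\nu}+\eta^{-1-d/2}}p\Big)=\widetilde O(p^{-1}\eta^{-m}).$$

Suppose $S_a(z)\le4p$. Then each $\phi_j(W(x_i)-z)$ in (4) is nonzero with probability at most $4p$, so (B) applies to it. Taking expectations in (4) bounds the interpolation bias by $\widetilde O(p\eta)$. Interpolating the sample means therefore estimates $\sum_j\mathbb E\phi_j(W(a)-z)$ within $\widetilde O(p\eta)$. This holds simultaneously for all such pairs $(a,z)\in\mathcal X\times\mathcal Z$.

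*Step 4: a query.* If $\nu>2$, set $h=h_0$. If $\nu\le2$, set $h=1$ and $\varrho(y)=y_+$, with no pieces $\phi_j$.

Pull $a$ a further $\lceil CLh^2/(p\eta^2)\rceil$ times. Add the sample mean of $\varrho(W(a)-z)$ to the shared estimate, and call the result $\hat e_a(z)$. By (3) and (B),

$$|\hat e_a(z)-e_a(z)|\le\widetilde O(p\eta)\qquad\text{whenever }z\in\mathcal Z,\ S_a(z)\le4p.$$

Retain those $z\in\mathcal Z$ that are exceeded by at most a fraction $2p$ of the fresh samples of $W(a)$. There are at least $CL/p$ samples. By Chernoff's bound, every $z$ with $S_a(z)\le p$ is retained, and every retained $z$ has $S_a(z)\le4p$.

For $\alpha\le p$, let $\widehat M_\alpha$ be the minimum of $\alpha z+\hat e_a(z)$ over retained $z$. Rounding the minimizer in (1) up to $\mathcal Z$ gives a retained point and costs at most $\alpha\eta$. Hence $|\widehat M_\alpha-M_\alpha(W(a))|\le\widetilde O(p\eta)$ for all $\alpha\le p$. Return $p^{-1}\int\widehat M_\alpha\,\mu(d\alpha)$. ∎

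## C Proof of Theorem 1

**Estimating one tail functional.** By (1), the map $\mathcal U(Y)=p^{-1}\int M_\alpha(Y)\,\mu(d\alpha)$ is convex and monotone. It also satisfies $\mathcal U(Y+b)\le\mathcal U(Y)+b$ for $b\ge0$.

Put $\bar\nu=\min\{\nu,2\}$ and $\Lambda=CL\eta^{1-2/\bar\nu}$. Lemma 1 gives a random function $\widetilde W$ within $C\eta$ of $W$, with gradient and Hessian bounded by $\Lambda$. Then $\widetilde U(a)=\mathcal U(\widetilde W(a))$ is $\Lambda$-Lipschitz and within $C\eta$ of $U$. Apply $\mathcal U$ to the inequality

$$\widetilde W\Big(\frac{x+y}2\Big)\le\frac{\widetilde W(x)+\widetilde W(y)}2+\frac{\Lambda|x-y|^2}8.$$

This shows that $\widetilde U(a)+\Lambda|a|^2/2$ is convex. Dividing it by $(1+\sqrt d)\Lambda$ gives a function $f\in\mathcal C$.

Lemma 5 answers queries to $f$ within $\delta/2$, for a known $\delta$ with $\eta/\Lambda\le\delta\le\widetilde O(\eta/\Lambda)$. Lemma 4 then recovers $U$ on $\mathcal X$ within $\widetilde O(\eta)$, using $\widetilde O(\eta^{-d/\bar\nu})$ queries. To account for failures, compare with the run in which each inaccurate answer is replaced by the exact value; the two runs agree with high probability.

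The queries cost $\widetilde O(p^{-1}\eta^{-2-d/\nu})$ pulls if $\nu\le2$, and $\widetilde O(p^{-1}\eta^{-1-d/2})$ if $\nu>2$. Including shared samples, the total is $\widetilde O(p^{-1}\eta^{-m})$.

**One phase.** Condition on the earlier phases. With $\eta=(np)^{-1/m}$, each functional in Lemma 2 costs $\widetilde O(n)$ pulls and contributes error $\widetilde O(\bar w(p)\eta)$. So phase $n$ makes $\widetilde O(n)$ pulls, all at surviving arms. With high probability its uniform error is at most a known $\Delta_n=\widetilde O(\varepsilon(n))$.

**Regret.** Each $J_v$ is monotone and satisfies $J_v(Y+b)\le J_v(Y)+b$ for $b\ge0$. Thus $|\mathcal V(Y)-\mathcal V(Y')|\le2\|Y-Y'\|_\infty$. By Lemma 1 with $\eta=1/T$, restricting to the grid costs $O(1)$ in total. Failure events also cost $O(1)$ in expectation.

Outside those events, the best grid arm is never eliminated, and all survivors of phase $n$ are within $4\Delta_n$ of it. The first phase costs $\widetilde O(1)$, and phase $2n$ costs $\widetilde O(n\varepsilon(n))$. The rounds after the last phase $n$ also cost $\widetilde O(n\varepsilon(n))$, because $T<2n$. Finally, $n\varepsilon(n)$ is nondecreasing and there are $O(\log T)$ phases. ∎

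## D Lower Bounds

### D.1 Reductions

**Normalization.** Apart from the Matérn bumps below, every path we use has the form $c_1+c_2\sin(b+\langle\xi,a\rangle)$, with bounded coefficients and $|\xi|\le\pi$. Such paths have bounded Matérn norm on $\mathcal A$. Since $\mathcal V$ is positively homogeneous, scaling them into $\mathcal F$ loses only a constant.

For SE, let $\sigma$ be the indicator of $[-R,R]^d$ convolved with the $N(0,\ell^2I)$ density, where $R=C\sqrt{\log T}$. Then $1-T^{-2}\le\sigma\le1$ on $\mathcal A$. We have

$$e^{-\ell^2|\zeta-\xi|^2}e^{\ell^2|\zeta|^2/2}\le e^{\ell^2|\xi|^2}\qquad\text{for all }\zeta.$$

By the Fourier formula in Lemma 1 and Plancherel's theorem, $\sigma$ times any of our paths has norm at most $CR^{d/2}$. Multiplying rewards by the known $\sigma(a)$ preserves their information and changes the regret by $O(1/T)$. Scaling into $\mathcal F$ then loses a factor $C(\log T)^{d/4}$. We write $\gtrsim$ for bounds that hold up to these losses.

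**Isolating one weight.** If $0\le Y\le2$, then

$$\mathcal V(Y)=J_{w^+}(Y),\qquad\mathcal V(2-Y)=2-J_{(w^+)^*}(Y),$$
$$\mathcal V(-Y)=-J_{w^-}(Y),\qquad\mathcal V(Y-2)=J_{(w^-)^*}(Y)-2.$$

For any $v\in\mathcal W$ we may therefore work with the objective $\pm J_v(Y(a))$, provided we handle both signs.

**Thinning.** Multiply $Y$ by an independent Bernoulli$(\theta)$ variable. KL divergences are multiplied by at most $\theta$. The value $J_v(Y)$ becomes $v(\theta)J_{v_\theta}(Y)$, where $v_\theta(s)=v(\theta s)/v(\theta)$.

**Quantiles.** Let $dv$ be the Stieltjes probability measure of a weight $v$ on $[0,1]$, including endpoint jumps. Suppose $Y\ge0$ has a positive density on a compact interval, and let $Q_Y$ be the inverse of its tail function there. Fubini's theorem gives

$$J_v(Y)=\int Q_Y(q)\,dv(q).\tag{5}$$

**Lemma 6 (Hidden region).** *Let $P_0,\ldots,P_N$ be instances, with reward laws $P_i^a$ at arm $a$, and let $B_1,\ldots,B_N\subset\mathcal A$. Suppose that:*

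- *under $P_i$, every arm outside $B_i$ has gap at least $\Delta$;*
- *each arm lies in at most $N/2$ of the sets;*
- *$\sum_{i\ge1}\mathrm{KL}(P_0^a\|P_i^a)\le N/(8T)$ for every $a$.*

*Then every policy has expected regret at least $T\Delta/4$ under some $P_i$.*

*Proof.* Let $T_i$ count the pulls in $B_i$. The average of $\mathbb E_0T_i$ over $i$ is at most $T/2$. By the chain rule (see [25, Ch. 15]), the average KL divergence between the laws of the histories is at most $1/8$. Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$. So $\mathbb E_iT_i\le3T/4$ for some $i$. ∎

**Lemma 7 (Rare events).** *For $v\in\mathcal W$ and $p\le1/2$, $R^*(T)\gtrsim(1-p)^T\,T\,v(p)$.*

*Proof.* Put $g_1(a)=\cos^2(\pi a_1/2)$ and $g_2=1-g_1$, where $a_1$ is the first coordinate. In instance $i$, let $Y=g_i$ with probability $p$, and $Y=0$ otherwise. Then $J_v(Y(a))=v(p)g_i(a)$. For either sign, the two gaps at any arm sum to $v(p)$. Couple the two runs using the same coins. With probability $(1-p)^T$ all draws are zero and the runs coincide. ∎

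### D.2 The main construction

**Proposition 1.** *Let $\mathcal M$ be a weakly compact set of probability measures on $[0,1]$. Suppose that none of them restricts on $(0,1)$ to a multiple, possibly zero, of Lebesgue measure. There is $n_0$ such that, whenever $v\in\mathcal W$, $\theta\in(0,1]$, $v(\theta)>0$, $dv_\theta\in\mathcal M$ and $\theta T\ge n_0$,*

$$R^*(T)\gtrsim v(\theta)\,T\,(\theta T)^{-1/m}.$$

*The constants may depend on $\mathcal M$, but not on $\theta$ or $T$.*

*Proof.* Write $\mu=dv_\theta$. All instances below are thinned by $\theta$. We treat the two terms in the definition of $m$ separately.

**The exponent $2+d/\nu$.** Let $Y(a)=X+f(a)X(1-X)$, with $X$ uniform on $[0,1]$ and $|f|\le1/2$. Its density on $[0,1]$ is $1+O(|f(a)|)$ and at least $2/3$. Bounding KL by $\chi^2$, the divergence of the uniform law from this one is $O(f(a)^2)$. By (5),

$$J_{v_\theta}(Y(a))=J_{v_\theta}(X)+f(a)\int q(1-q)\,d\mu(q).$$

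By compactness, the last integral is at least $c>0$. Let $P_0$ correspond to $f=0$.

For $\nu<\infty$, take $f(a)=\pm h^\nu\varphi((a-y)/h)$, with the sign of the objective. Here $y$ ranges over a grid of spacing $h$, and $\varphi$ is a smooth compactly supported bump with $0\le\varphi\le\varphi(0)=1/2$. These functions have bounded Matérn norm, by scaling in the Fourier formula. Apply Lemma 6 to their supports, with $N\asymp h^{-d}$, $h=c(\theta T)^{-1/(2\nu+d)}$ and $\Delta=c\,v(\theta)h^\nu$.

For $\nu=\infty$, take $f=\pm c(\theta T)^{-1/2}g_i$ for $i=1,2$, and apply Lemma 6 to the two halves of the cube.

**The exponent $1+d/2$.**

*Step 1: the base instance.* Let $\lambda\in(0,1)$, to be chosen in Step 4, and let $h>0$ be small. Let $\omega$ be a smooth radial probability density supported in $\{|\xi|\le1/\sqrt d\}$. Put $Y(a)=1+\sin X(a)$, where $X$ is drawn as follows.

- With probability $\lambda$, $X$ is constant in $a$. Its value is Cauchy with scale $h$, conditioned on $[-\pi/2,\pi/2]$.
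- With probability $1-\lambda$, $X(a)=b+\langle\xi,a\rangle$. Here $b$ is uniform on $[-\pi,\pi]$, and $\xi\sim\omega$ is independent of $b$.

Observing $Y(a)$ is equivalent to observing $\bar X(a)=\arcsin(\sin X(a))$. In the second case, $\bar X(a)$ is uniform on $[-\pi/2,\pi/2]$. So all arms have the same law under this instance $P_0$.

*Step 2: the alternatives.* Let $k=d+2$, let $\Xi$ be smooth and supported in $[-R,R]$, and put $\Psi=\Xi^{(k-1)}$ and $\psi=-\Psi'$. Scale $\Xi$ so that $|\psi|\le1$, and assume $Rh\le1/2$.

For $y$ in a grid of spacing $h$, obtain $P_y$ by changing the density of $(b,\xi)$ to

$$\frac{\omega(\xi)}{2\pi}\Big[1+\psi\Big(\frac{b+\langle\xi,y\rangle}h\Big)\Big].$$

On the support of the perturbation, both $|b|$ and $|X(a)|$ are at most $3/2<\pi/2$. Since $\int\psi=0$, this is a probability density. It also follows that the density of $\bar X(a)$ changes by exactly

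$$\delta_a(x)=\beta\,\mathbb E_{\xi\sim\omega}\,\psi\Big(\frac{x-\langle\xi,a-y\rangle}h\Big),\qquad\beta=\frac{1-\lambda}{2\pi}.$$

*Step 3: localization.* Put $r=|a-y|/h$ and $\rho=1+r$. For $r\ge1$, the variable $\langle\xi,a-y\rangle/h$ has density $r^{-1}\omega_1(\cdot/r)$, where $\omega_1$ is the one-dimensional marginal of $\omega$. Integrating by parts $k$ times gives

$$|\delta_a|\le C\rho^{-k-1}.$$

This bound is trivial for $r<1$.

The function $\delta_a$ has integral zero and is supported in $I=\{|x|\le(R+1)h\rho\}\cap[-\pi/2,\pi/2]$. The Cauchy component is unchanged, so both the base and the perturbed density are at least $c/(h\rho^2)$ on $I$. Bounding KL by $\chi^2$ gives, before thinning,

$$\mathrm{KL}(P_0^a\|P_y^a)\le C\,(h\rho)\,\rho^{-2k-2}\,(h\rho^2)=Ch^2\rho^{1-2k}.\tag{6}$$

The two tail functions of $\bar X(a)$ agree outside $I$ and differ by at most $Ch\rho^{-k}$ on it. By the density lower bound, their inverses differ by at most $Ch^2\rho^{2-k}$. The sine is increasing and $1$-Lipschitz on $[-\pi/2,\pi/2]$. Write $J^y(a)$ for $J_{v_\theta}(Y(a))$ under $P_y$, and $J^0$ for its constant value under $P_0$. Then (5) gives

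$$|J^y(a)-J^0|\le Ch^2\rho^{2-k}.\tag{7}$$

*Step 4: the value at the hidden arm.* Let $S_0$ and $S_y$ be the tail functions of $\bar X(y)/h$ under $P_0$ and $P_y$. Then $S_y=S_0+\beta h\Psi$. As $h\to0$, $S_0$ converges in $C^1([-R,R])$ to

$$S(u)=\frac12-\frac\lambda\pi\arctan u.$$

The inverses of $S_0$ and $S_y$ agree at levels outside $S_0([-R,R])$. At any other level, call their values $u_0,u_y\in[-R,R]$. The mean value theorem gives

$$u_y-u_0=\beta h\,\Psi(u_y)/|S_0'(\bar u)|$$

for some $\bar u$ between them. The corresponding quantile of $Y(y)$ moves by $\sin(hu_y)-\sin(hu_0)$.

Define $F(S(u))=\beta\Psi(u)/|S'(u)|$, and set $F=0$ outside the range of $S$. Then $F$ is continuous on $[0,1]$, and the quantile at level $q$ moves by $h^2(F(q)+o(1))$, uniformly in $q$. By (5), uniformly in $\mu$,

$$J^y(y)-J^0=h^2\Big(\int F\,d\mu+o(1)\Big).\tag{8}$$

We claim that the integral can be made nonzero. Choose $\lambda$ so close to one that $\mu$ is not a multiple of Lebesgue measure on $S(\mathbb R)=(\frac{1-\lambda}2,\frac{1+\lambda}2)$. Transport this part of $\mu$ to $\mathbb R$ by $S^{-1}$, divide by $|S'|$, and call the resulting measure $\tau$. Then

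$$\int F\,d\mu=\beta\int\Xi^{(k-1)}\,d\tau.$$

If this vanished for every test function $\Xi$, then $\tau$ would have a polynomial density. Since $\int|S'|\,d\tau\le1$ and $|S'(u)|=\lambda/(\pi(1+u^2))$, the polynomial would be constant. Then $\mu$ would be a multiple of Lebesgue measure on $S(\mathbb R)$, a contradiction.

Replacing $\Xi$ by $-\Xi$ gives either sign. The map $\mu\mapsto\int F\,d\mu$ is weakly continuous. By compactness, finitely many choices of $(\lambda,\Xi)$ therefore ensure $\pm\int F\,d\mu\ge c$ for all $\mu\in\mathcal M$.

*Step 5: conclusion.* By (7) and (8), there is a constant $R_0$ such that, for small $h$, every arm outside $B_y=\{|a-y|\le R_0h\}$ has gap at least $c\,v(\theta)h^2$ under the thinned $P_y$. Each arm lies in $O(1)$ of these $N\asymp h^{-d}$ sets.

Since $2k-1>d$, summing (6) over the grid and thinning gives at most $C\theta h^2$. Lemma 6 therefore applies with $h=c(\theta T)^{-1/(d+2)}$, which is small when $n_0$ is large. It gives regret at least $c\,v(\theta)T(\theta T)^{-2/(d+2)}$. ∎

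### D.3 Proof of Theorem 2

Choose a power of two $s_0$ with $(2s_0)^{1/m}\le0.1$. Let $\mathcal M_0$ be the set of probability measures on $[0,1]$ with

$$\mu([0,s_0))\le0.1,\qquad\mu([0,1/2])\ge0.7.$$

This set is weakly compact. Each member has $\mu([s_0,1/2])\ge0.6$ and $\mu((1/2,1))\le0.3$, so none is a multiple of Lebesgue measure on $(0,1)$. Let $K_0=\max\{n_0,1/s_0\}$, with $n_0$ from Proposition 1 for $\mathcal M_0$.

Choose $v\in\mathcal W$ and $p\in\mathcal D_T$ with $\varepsilon(T)=v(p)(pT)^{-1/m}$.

*Case 1: $pT\le K_0$.* Then $(1-p)^T\ge4^{-K_0}$, and Lemma 7 gives $R^*(T)\gtrsim Tv(p)\ge T\varepsilon(T)$.

*Case 2: $pT>K_0$ and $p\le1/4$.* Put $\theta=2p$. Both $\theta$ and $\theta s_0$ belong to $\mathcal D_T$, so maximality gives

$$v(\theta)\le2^{1/m}v(p)\le\sqrt2\,v(p),\qquad v(\theta s_0)\le0.1\,v(p).$$

Thus $dv_\theta\in\mathcal M_0$, and Proposition 1 gives $R^*(T)\gtrsim T\varepsilon(T)$.

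*Case 3: $p=1/2$.* Here $\varepsilon(T)\le CT^{-1/m}$. If one of $w^\pm$ is not affine on $(0,1)$, apply Proposition 1 with $\theta=1$ and with $\mathcal M$ consisting of its Stieltjes measure. Otherwise one of the weights jumps at an endpoint, since they are not both the identity. Then $v(0+)>0$ for some $v\in\mathcal W$, and Lemma 7 with probability $1/T$ gives $R^*(T)\gtrsim T$. ∎

## E The CPT Weight Function: Examples

**Tversky–Kahneman and Gonzalez–Wu.** For exponent $\gamma\in(0,1)$, the weight and its dual are smooth functions of $(p,p^\gamma)$ near zero and are comparable to $p^\gamma$. Hence $|v''(p)|\le Cp^{\gamma-2}$ on $(0,1/2]$, and the weights are regular. With the smaller exponent, $\bar w(p)\asymp p^\gamma$ and $T\varepsilon(T)\asymp T^{1-1/m}+T^{1-\gamma}$.

**Prelec.** For $w(p)=e^{-(\log1/p)^\alpha}$ with $\alpha\in(0,1)$, differentiation gives $|w''(p)|\le Cw(p)/p^2$ on $(0,1/2]$. The dual is comparable to $p^\alpha$ and has second derivative $O(p^{\alpha-2})$. The weights are regular, and $\varepsilon(T)\asymp w(1/T)$.

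**Spectral risk measures.** Here the weights are convex or concave, so $\bar w(p)\ge p$. For concave $v$, we have $|v''|([p/2,p])\le v'(\tfrac p2-)\le2v(p)/p$. For convex $v$, we have $|v''|([p/2,p])\le v'(p+)\le2$. Thus the weights are regular. For CVaR at a fixed level, $\bar w(p)\asymp p$.

**Endpoint jumps.** If a weight jumps at $0$ or $1$, then $\bar w(0+)>0$ and $\varepsilon(T)\asymp1$. The matching upper bound $O(T)$ is trivial.
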